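# DISTINGUISHING RESULT CACHING FROM INDEPENDENT REPLICATION IN STOCHASTIC COMPOSITE SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Result caching obtains $n$ outputs from two stochastic models in series while executing the first model only $\lceil\alpha n\rceil$ times. We ask whether these outputs, with their order removed, can be reliably distinguished from $n$ independent replications. For a fixed model and fixed $\alpha\in(0,1)$, we give an exact answer in terms of the density $\ell_k$ of $k$ outputs sharing an input, relative to $k$ independent outputs. The cached sample is contiguous to the independent sample if and only if $\ell_2$ exists in $L^2$ and $\ell_k$ exists in weak $L^{k/(k-1)}$ for $3\le k\le\lceil1/\alpha\rceil$. In that case every order-invariant estimator keeps its rate of convergence in probability. For nondegenerate models, we also determine exactly when the likelihood ratio has the limit suggested by the central limit theorem. An example passes through all three resulting regimes as $\alpha$ decreases.

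## 1 INTRODUCTION

Suppose that a stochastic model $M_1$ feeds a stochastic model $M_2$. The *result caching* (RC) method of Haas (2014) stores $\lceil\alpha n\rceil$ outputs of $M_1$ and cycles through them to drive $n$ executions of $M_2$. Haas proves a central limit theorem (CLT) for the sample mean and selects the replication fraction $\alpha$ to balance cost against variance.

Simulation output is also passed to density estimators, clustering routines, optimizers, and other modules whose guarantees assume independent and identically distributed (i.i.d.) data. Instead of analyzing each module separately, we ask a single question. *Can a user who receives the $n$ outputs, but not their order, tell that caching was used?*

Because RC inflates variances, such a user can generally do better than guessing. The issue is whether the error probabilities can tend to zero. We settle this issue with no assumptions on the models beyond a standard Borel output space. The answer can depend on $\alpha$.

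**Example 1** Let $M_1$ output a location $Z$, uniform on the circle $\mathbb R/\mathbb Z$, and an independent width $W\in(0,1)$ with $\Pr\{W\le w\}=w^{3/4}$. Let $M_2$ output a uniform point of the arc $[Z,Z+W]$. Section 5 shows the following.

- If $\alpha\ge1/3$, then caching cannot be reliably detected, and a fixed histogram captures nearly all of the evidence for it.
- If $1/4\le\alpha<1/3$, then caching still cannot be reliably detected, but some evidence escapes every fixed histogram.
- If $\alpha<1/4$, then caching can be detected with arbitrarily small error probabilities.

The closest earlier work concerns the *broken sample problem*, in which one tests whether two samples are linked by a hidden pairing. For equal sample sizes, Bai and Hsing (2005) showed that reliable detection is impossible when the pair density is square integrable and the maximal correlation is below one. Jiao, Wu, and Xu (2025) proved the converse and treated unequal sizes. Gaussian-chaos limits for the associated permanents appear in Harchaoui, Liu, and Pal (2024). Our results for $\alpha\ge1/2$, where the hidden groups have at most two members, are one-sample analogues of this work. Han and Niles-Weed (2024) bound the $\chi^2$ divergence between a shuffled independent sample and an i.i.d. sample. Their bounds require a finite $\chi^2$ channel capacity, which Example 1 lacks. The general goal of passing off few independent draws as many is the *sample amplification* problem of Axelrod et al. (2020).

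Our contribution is the exact criterion for hidden groups of any fixed size, including the boundary case. Second-moment bounds on the likelihood ratio do not reach it: in Example 1, that moment is infinite for all large $n$ once $\alpha<1/2$. We instead show, by an induction over scales, that replacing one group by independent outputs changes the law of the sample by only $O(1/n)$. Analytic continuation then converts this estimate into contiguity.

## 2 RESULT CACHING WITH UNORDERED OUTPUTS

Denote by $X$ an output of $M_1$ and by $Y_1,Y_2,\ldots$ the outputs of repeated executions of $M_2$ on input $X$. These *siblings* are conditionally i.i.d. given $X$ and take values in a standard Borel space $\mathcal Y$. Let $\nu_k$ be the law of $(Y_1,\ldots,Y_k)$ and set $\mu=\nu_1$. Let $\ell_k$ be a symmetric density of $\nu_k$ with respect to $\mu^{\otimes k}$, set equal to $\infty$ on a null set that carries any singular part. Inside probabilities and expectations, $\ell_k$ means $\ell_k(Y_1,\ldots,Y_k)$.

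Fix $\alpha\in(0,1)$, and set $m_n=\lceil\alpha n\rceil$ and $r=\lceil1/\alpha\rceil\ge2$. For large $n$, RC produces $a_n=n-(r-1)m_n$ sibling groups of size $r$ and $b_n=m_n-a_n$ groups of size $r-1$. The groups are independent, and $a_n/n\to1-(r-1)\alpha>0$. Denote by $Q_n$ the law of the resulting *multiset* of $n$ outputs, and by $P_n$ the law of a multiset of $n$ i.i.d. draws from $\mu$.

On the space $L^2_0(\mu)$ of square-integrable functions with mean zero, define an operator $T$ by $\langle f,Tg\rangle=E[f(Y_1)g(Y_2)]$. Conditional independence gives $0\le T\le I$. For a centered performance measure $f$, the statistics of Haas (2014) are $V_1=\|f\|_2^2$ and $V_2=\langle f,Tf\rangle$. Comparing measures on rectangles shows that $T$ is Hilbert–Schmidt if and only if $E[\ell_2]<\infty$, in which case its kernel is $\ell_2-1$.

Call the model *nondegenerate* if $f(Y_1)$ is a.s. a function of $X$ only for a.e. constant $f$. Equivalently, $V_2<V_1$ for every nonzero $f\in L^2_0(\mu)$.

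Let $G_n(f)$ be $n^{-1/2}$ times the sum of $f$ over the sample. For a finite-dimensional subspace $F\subset L^2_0(\mu)$, let $T_F$ be the compression of $T$ to $F$. The ordinary CLT gives, in orthonormal coordinates,
$$G_n|_F\Rightarrow N(0,I)\ \text{ under }P_n,\qquad G_n|_F\Rightarrow N(0,I+\kappa T_F)\ \text{ under }Q_n. \tag{1}$$
Here $\kappa=(r-1)(2-\alpha r)>0$ is the coefficient of $V_2$ in Haas's variance formula.

## 3 CHARACTERIZING DETECTABILITY

Recall that $Q_n$ is *contiguous* to $P_n$ if $P_n(\mathcal E_n)\to0$ implies $Q_n(\mathcal E_n)\to0$. Write $d(Q,P)=\sup_{\mathcal E}|Q(\mathcal E)-P(\mathcal E)|$, and set
$$\tau_k(t)=t\,\Pr\{\ell_k>t^{k-1}\},\qquad t>0. \tag{2}$$
The following result is proved in Appendix A.

**Theorem 1** For a fixed model and fixed $\alpha\in(0,1)$, the sequence $Q_n$ is contiguous to $P_n$ if and only if
$$E[\ell_2]<\infty\qquad\text{and}\qquad\sup_{t>0}\tau_k(t)<\infty\quad\text{for }3\le k\le r. \tag{3}$$
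If (3) fails, then $\limsup_n d(Q_n,P_n)=1$.

Boundedness of $\tau_k$ says that $\nu_k$ has a density in weak $L^{k/(k-1)}(\mu^{\otimes k})$. For intuition, observe that the sample contains order $n^k$ tuples of length $k$, of which order $n$ consist of siblings. A sibling tuple stands out when its likelihood ratio exceeds $n^{k-1}$, and $\tau_k(n)$ measures the expected number that do so.

We next ask when the variance inflation in (1) is the *only* trace that caching leaves. For a finite partition $\pi$ of $\mathcal Y$ into cells of positive measure, let $R_\pi$ replace each output, independently, by a draw from $\mu$ conditioned on that output's cell. This operation keeps the histogram and erases all other dependence.

Let $G$ be a centered Gaussian process on $L^2_0(\mu)$ with covariance $I$. If $T$ is Hilbert–Schmidt, with eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\psi_i$, set
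$$\Lambda=\prod_i(1+\kappa\lambda_i)^{-1/2}\exp\Big(\frac{\kappa\lambda_i\,G(\psi_i)^2}{2(1+\kappa\lambda_i)}\Big). \tag{4}$$
By Kakutani (1948), $\Lambda$ is positive, has mean 1, and is the density of the Gaussian process with covariance $I+\kappa T$ relative to $G$. Denote by $L_n$ the density of the absolutely continuous part of $Q_n$ with respect to $P_n$.

**Theorem 2** For a fixed nondegenerate model and fixed $\alpha\in(0,1)$, the following are equivalent.

(a) $E[\ell_2]<\infty$, and $\tau_k(t)\to0$ as $t\to\infty$ for $3\le k\le r$.

(b) $\inf_\pi\limsup_n d(Q_n,R_\pi Q_n)=0$.

(c) $T$ is Hilbert–Schmidt and $L_n\Rightarrow\Lambda$ under $P_n$.

When they hold, $(L_n,G_n|_F)\Rightarrow(\Lambda,G|_F)$ under $P_n$ for every finite-dimensional $F$, and $d(Q_n,P_n)\to\frac12E|\Lambda-1|$.

The proof is in Appendix B. The exponent $k/(k-1)$ is familiar from sufficient moment conditions in limit theorems for U-statistics of rank two (Koroljuk and Borovskich 1994). Here its two weak forms give exact boundaries for all order-invariant statistics at once.

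## 4 CONSEQUENCES FOR ESTIMATION

Let $S_n$ be any real statistic that ignores the order of the outputs. Under (3), if $S_n$ is tight or tends to zero in probability under independent replication, then it has the same property under RC. Taking $S_n$ to be a rescaled estimation error shows that consistency and convergence rates carry over. If (3) fails, Theorem 1 supplies indicator statistics that tend to zero in probability under independent replication but not under RC.

Confidence levels need not carry over, as (1) shows. Under the conditions of Theorem 2, however, the correction is explicit. Suppose that $(S_n,G_n|_F)\Rightarrow(S,G|_F)$ under $P_n$ for every $F$. Appendix B approximates $L_n$ in probability by continuous functions of the vectors $G_n|_F$, so that $(S_n,L_n)\Rightarrow(S,\Lambda)$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the limit law of $S_n$ under RC is $E[\Lambda;\,S\in\cdot\,]$. In particular, if $S$ is independent of $G$, then caching leaves the limit law unchanged.

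## 5 CHOOSING A SAFE REPLICATION FRACTION

Let $r^*$ be the supremum of the integers $r\ge2$ for which (3) holds, with $r^*=1$ if $E[\ell_2]=\infty$. By Theorem 1, contiguity holds exactly when $\alpha\ge1/r^*$. Haas's approximate cost–variance product is convex in $\alpha$. If $\alpha^*$ is its minimizer on $(0,1]$, then its minimizer subject to contiguity is $\max(\alpha^*,1/r^*)$.

Sometimes the constraint is vacuous. Suppose that $Y_1$ has conditional density $p_X$ with respect to $\mu$, and that $E\|p_X\|_2^2<\infty$. The Minkowski and Hölder inequalities give
$$\|\ell_k\|_{k/(k-1)}\le E\|p_X\|_{k/(k-1)}^k\le E\|p_X\|_2^2 .$$
Hence $E[\ell_k^{1/(k-1)}]<\infty$ for all $k\ge2$, and condition (a) of Theorem 2 holds for every $\alpha$.

Now consider Example 1 with $\Pr\{W\le w\}=w^\beta$, where $1/2<\beta<1$. The law $\mu$ is uniform. The model is nondegenerate, because a function that is a.e. constant on almost every arc is a.e. constant. Let $D$ be the length of the shortest arc containing $k\ge2$ given points. Then
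$$\ell_k\le\int_D^1w^{1-k}\beta w^{\beta-1}\,dw=O(D^{\beta+1-k}),\qquad\mu^{\otimes k}\{D\le\delta\}\le k\delta^{k-1},\qquad\nu_k\{D\le\delta\}\ge\delta^\beta .$$
Summing the first two bounds over dyadic scales gives $\nu_k\{D\le\delta\}=O(\delta^\beta)$. Choose $\delta$ so that $\delta^{k-1-\beta}=1/(2kt^{k-1})$. Then $\ell_k>t^{k-1}$ forces $D=O(\delta)$, whereas $\Pr\{\ell_k>t^{k-1}\}\ge\delta^\beta-kt^{k-1}\delta^{k-1}=\delta^\beta/2$. Thus
$$\tau_k(t)\asymp t^{(k-1-k\beta)/(k-1-\beta)}\qquad\text{as }t\to\infty .$$
The case $k=2$ gives $E[\ell_2]<\infty$. Contiguity therefore holds exactly when $r\le1/(1-\beta)$, and the conditions of Theorem 2 hold exactly when $r<1/(1-\beta)$. Every finite $r^*\ge2$ occurs, and $\beta=3/4$ gives the three regimes of Example 1.

## 6 CONCLUSION

For two models in series, we have determined exactly when unordered cached output is contiguous to independent output. For nondegenerate models, we have also determined when the discrepancy is purely Gaussian. The results are asymptotic, and they keep both the model and $\alpha$ fixed. Finite-sample bounds, replication fractions that shrink with $n$, and the estimation of $r^*$ from pilot runs are left open.

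## A PROOF OF THEOREM 1

We work in the commutative algebra of finite signed measures on finite multisets of $\mathcal Y$. The product of two probability laws is the law of the union of independent multisets, and the product extends bilinearly. The total variation norm satisfies $\|zw\|\le\|z\|\|w\|$, and probability laws have norm 1.

A measure on $\mathcal Y^k$ defines an element of this algebra by forgetting order. For a probability law $\gamma$, write $[f]_\gamma$ for the element defined by $f\gamma^{\otimes k}$, and omit the subscript when $\gamma=\mu$. Set
$$x=\nu_r,\quad y=\mu^r,\quad e=x-y,\qquad\tilde x=\nu_{r-1},\quad\tilde y=\mu^{r-1},\quad\tilde e=\tilde x-\tilde y .$$
Then $Q_n=x^{a_n}\tilde x^{b_n}$ and $P_n=y^{a_n}\tilde y^{b_n}$.

Let $\Pi$ center a function in each of its variables with respect to the reference law $\gamma$. Suppose that an exchangeable law $w$ on $\mathcal Y^r$ has marginal $\gamma$ and $k$-variate densities $f_k$ relative to $\gamma^{\otimes k}$. The decomposition of Hoeffding (1948), applied to $f_r$, reads
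$$w-\gamma^r=\sum_{k=2}^r\binom rk\gamma^{r-k}[\Pi f_k]_\gamma . \tag{5}$$

**Lemma 1** Let $\gamma$ be a probability law on any space, and let $f'\in L^2(\gamma^{\otimes k})$ and $f''\in L^1(\gamma^{\otimes k})$ be symmetric. For $N\ge1$, the density of $\gamma^N[\Pi f']_\gamma$ with respect to $\gamma^{N+k}$ has $L^2$ norm at most $\sqrt{k!}\,N^{-k/2}\|f'\|_2$. Also, $\|[\Pi f'']_\gamma\|\le2^k\|f''\|_1$.

*Proof.* The density is the average of $\Pi f'$ over the $\binom{N+k}k\ge N^k/k!$ subsets of size $k$, and the terms are orthogonal. Each centering is an $L^2$ contraction and at most doubles the $L^1$ norm. □

Call a family of elements *tame* if, for each $\varepsilon>0$, there is an $M$ such that every member can be written as $[f]+z$ with $\|f\|_2\le M$ and $\|z\|\le\varepsilon$. Here the member and both summands live on multisets of a common size. Tame families are bounded in norm. Since $[f][g]=[f\otimes g]$, the products of members of two tame families form a tame family. If $\{z_n\}$ is tame, $z_n$ lives on multisets of size $n$, and $P_n(\mathcal E_n)\to0$, then $z_n(\mathcal E_n)\to0$ by the Cauchy–Schwarz inequality.

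**Lemma 2** Under (3), the families $\{my^me\}_{m\ge1}$ and $\{my^m\tilde e\}_{m\ge1}$ are tame. If $k\ge3$ and $\tau_k(t)\to0$, then $m\|y^m[\Pi\ell_k]\|\to0$.

*Proof.* By (5), it suffices to treat $my^m[\Pi\ell_k]$. For $k=2$, apply Lemma 1 directly. For $k\ge3$ and a constant $K$, let $f'=\ell_k\mathbf 1\{\ell_k\le(Km)^{k-1}\}$ and $f''=\ell_k-f'$. Then
$$\|f'\|_2^2\le(k-1)\int_0^{Km}t^{k-3}\tau_k(t)\,dt,\qquad m\|f''\|_1=\tau_k(Km)/K .$$
The first quantity is $O((Km)^{k-2})$ and the second is $O(1/K)$, so Lemma 1 gives tameness. If $\tau_k\to0$ and $K=1$, they are $o(m^{k-2})$ and $o(1)$. □

Thus $\|y^me\|=O(1/m)$: one sibling group is well hidden among independent outputs. The main task is to show that it is equally well hidden among other sibling groups. **In Lemmas 3–5, assume (3) and nondegeneracy.** We begin with a switching argument.

**Lemma 3** There is a dense subspace $\mathcal V\subset L^2_0(\mu)$ of bounded functions such that $\|x^m[v]\|=O(m^{-1/2})$ for each $v\in\mathcal V$. Moreover, $\|x^m[f]\|\to0$ for every $f\in L^1(\mu^{\otimes r})$ with mean zero.

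*Proof.* For $\xi,\xi'\in\mathcal Y$ and $\zeta\in\mathcal Y^{r-1}$, put $c(\xi,\xi',\zeta)=\min\{\ell_r(\xi,\zeta),\ell_r(\xi',\zeta)\}$. For bounded $g$, set
$$\Phi(\xi,\xi',\zeta)=(g(\xi)-g(\xi'))\,c(\xi,\xi',\zeta),\qquad\mathcal Lg(\xi)=\int\Phi(\xi,\cdot)\,d\mu^{\otimes r}.$$
Antisymmetry gives $[\Phi]=0$. For fixed $\xi$, we have $\Phi(\xi,\cdot)\mu^{\otimes r}=f_\xi\nu_r$, where $|f_\xi|\le2\|g\|_\infty$ and $f_\xi$ has $\nu_r$-mean $\mathcal Lg(\xi)$. Therefore
$$[\mathcal Lg]\,x=-\int\delta_\xi\cdot\big((f_\xi-\mathcal Lg(\xi))\nu_r\big)\,\mu(d\xi).$$
Multiply by $x^m$ and apply Lemma 1 on the space $\mathcal Y^r$, with $\gamma=\nu_r$ and $k=1$. Merging the tuples cannot increase the norm, so $\|x^{m+1}[\mathcal Lg]\|\le2\|g\|_\infty m^{-1/2}$.

The integral of $c$ over $\zeta$ is symmetric and at most 1. Hence $\mathcal L$ is bounded and self-adjoint on $L^2(\mu)$, with $\langle g,\mathcal Lg\rangle=\frac12\int(g(\xi)-g(\xi'))^2c\,d\mu^{\otimes(r+1)}$. If $\mathcal Lg=0$, then for almost every $\zeta$ the function $g$ is a.e. constant on $\{\ell_r(\cdot,\zeta)>0\}$. Thus $g(Y_1)$ is a function of $Y_2,\ldots,Y_r$. Being conditionally independent of these variables given $X$, it is a function of $X$, and so is constant. The range of $\mathcal L$ is therefore dense in $L^2_0(\mu)$, and we take $\mathcal V=\{\mathcal Lg:g\text{ bounded}\}$.

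For the last assertion, approximate $f$ in $L^1$ by linear combinations of products $v_1\otimes\cdots\otimes v_r$, where $v_i\in\mathcal V\cup\{1\}$ and not every $v_i$ equals 1. □

Next we downweight the conspicuous groups. Let $s:\mathcal Y^r\to[1,\infty]$ be the maximum of 1 and the values $\ell_k^{1/(k-1)}$ on all subtuples of length $k\ge3$. By (3), there is an $A\ge1$ such that
$$\Pr\{s>t\}\le A/t,\qquad\text{and hence}\qquad E[\min(s,u)^{k-1}]\le2Au^{k-2}\quad(k\ge3). \tag{6}$$
For $u\ge4A$, define
$$\varphi_u=\min\{1,(u/s)^r\},\qquad p_u=E[\varphi_u],\qquad\rho_u(\xi)=E[\varphi_u\mid Y_1=\xi]>0 .$$
The law $x_u=\varphi_u\nu_r/p_u$ has marginal $\mu_u=\rho_u\mu/p_u$. Set $e_u=x_u-\mu_u^r$. Since $p_u\ge1-A/u$, and $K^{-r}\varphi_{Ku}\le\varphi_u\le\varphi_{Ku}$ for $K\ge1$, we have
$$x\ge\tfrac34x_u,\qquad\mu_u\ge K^{-r}\mu_{Ku},\qquad\|\mu_u-\mu\|\le\frac{2A}u,\qquad\|e_u-e\|\le\frac{2(r+1)A}u . \tag{7}$$

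**Lemma 4** There is a constant $A_1$, depending only on $r$ and $A$, with the following property. For each $\eta>0$, there are a constant $B$ and elements $z_u$ such that, for all large $u$, all $m\ge1$, and all $N\ge u$,
$$\|x^mz_u\|\le B\Big(\frac1m+\frac1{u^2}\Big),\qquad\|\mu_u^N(e_u-z_u)\|\le A_1\frac{u^{1/2}}{N^{3/2}}+\frac\eta u .$$

*Proof.* Let $U=\{\rho_u<1/2\}$, so that $\mu(U)\le2A/u$. Because $\ell_2\in L^2$,
$$\nu_2(U\times U)\le\mu(U)\,\|\ell_2\mathbf 1_{U\times U}\|_2=o(1/u).$$
Because $E[\ell_2]<\infty$, we can choose $\varepsilon_u\to0$ with $\Pr\{\ell_2>\varepsilon_uu\}=o(1/u)$. Let $\chi$ be the indicator that no pair among $Y_1,\ldots,Y_r$ lies in $U\times U$ or has $\ell_2>\varepsilon_uu$. Then $E[1-\chi]=o(1/u)$.

Write the $k$-variate density of $x_u$ relative to $\mu_u^{\otimes k}$ as $f_k'+f_k''$, where
$$f_k'=p_u^{k-1}\,\ell_k\,E[\varphi_u\chi\mid Y_1,\ldots,Y_k]\Big/\prod_{i\le k}\rho_u(Y_i),$$
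and $f_k''$ has $1-\chi$ in place of $\chi$. Then $\int f_k''\,d\mu_u^{\otimes k}=o(1/u)$. For any region $\Omega\subset\mathcal Y^k$, Jensen's inequality gives
$$\int_\Omega(f_k')^2\,d\mu_u^{\otimes k}\le E\Big[\frac{\ell_k\varphi_u^2\chi}{\prod_{i\le k}\rho_u(Y_i)};\ (Y_1,\ldots,Y_k)\in\Omega\Big]. \tag{8}$$
Tuples with two or more coordinates in $U$ contribute nothing. Note also that $E[\varphi_u/\rho_u(Y_1);\,Y_1\in U]=\mu(U)$.

For $k\ge3$, we have $\ell_k\varphi_u\le\min(s,u)^{k-1}$. By (6), tuples with no coordinate in $U$ contribute at most $2^{k+1}Au^{k-2}$ to (8). Tuples with exactly one contribute at most $k2^{k-1}u^{k-1}\mu(U)\le k2^kAu^{k-2}$. Apply (5) to $e_u$. By Lemma 1, the terms with $k\ge3$, multiplied by $\mu_u^N$, have total norm at most $A_1u^{1/2}N^{-3/2}+o(1/u)$.

For $k=2$, tuples with one coordinate in $U$ contribute at most $4\varepsilon_uu\,\mu(U)=o(1)$. On $U^c\times U^c$ we have $f_2'\le4\ell_2$. Moreover, $f_2'\to\ell_2$ in measure, and $d\mu_u/d\mu$ is at most $4/3$ and tends to 1 in measure. Given $\eta'>0$, use Lemma 3 and polarization to choose a finite sum $g=\sum_ic_i\,v_i\otimes v_i$ with $v_i\in\mathcal V$ and $\|\ell_2-1-g\|_2<\eta'$. Since $g$ is bounded, dominated convergence gives
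$$\|f_2'-1-g\|_{L^2(\mu_u^{\otimes2})}<\eta'\qquad\text{for large }u .$$
Set
$$z_u=\binom r2\mu_u^{r-2}[\Pi g]_{\mu_u}=\binom r2\mu_u^{r-2}\sum_ic_i\big([v_i-\mu_u(v_i)]_{\mu_u}\big)^2 .$$
For small enough $\eta'$, Lemma 1 yields the second bound of the lemma. By (7), each $[v_i-\mu_u(v_i)]_{\mu_u}$ is within $O(1/u)$ of $[v_i]$. Attaching $x^{\lfloor m/2\rfloor}$ to each of the two factors and using Lemma 3 yields the first bound. □

**Lemma 5** $\|x^me\|=O(1/m)$.

*Proof.* We use three elementary facts. In them, $w,w',\gamma$ are probability laws and $Z$ denotes an element of norm at most 1.

(i) $\|z(w^h-w'^h)\|\le h\|z(w-w')\|$, by telescoping.

(ii) If $w\ge\theta w'$ and $\theta j\ge3h/2$, then $w^j$ is within $6/h$ of some $w'^hZ$. To see this, expand $w^j$ as a binomial mixture and apply Chebyshev's inequality to the number of factors $w'$.

(iii) If $x^M$ is within $1/4$ of some $\gamma^NZ$, then $\|x^{JM}z\|\le2\|\gamma^Nz\|+4^{-J}\|z\|$. This follows by iterating $\|x^{(j+1)M}z\|\le\|\gamma^Nz\|+\|x^{jM}z\|/4$.

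Put $A_2=4(r+1)A+1$. Choose an odd integer $K=2J+1\ge3$ so large that, with $C=K^{3r+5}$,
$$4^{-J}A_2CK\le1/32\qquad\text{and}\qquad2A_1/K\le1/32 .$$
Apply Lemma 4 with $\eta=1/(64C)$ to obtain $B$. Consider the inequality
$$\|x^me_u\|\le\frac1{8Cu}. \tag{9}$$
We claim that there is an integer $u_0$ such that, for integers $u\ge u_0$ and $m\ge64(B+1)Cu$, inequality (9) for $(u,m)$ implies (9) for $(Ku,Km)$.

Set $h=Cu$, $u'=Ku$, and $N=K^{-r}h=K^{2r+4}u'$. Make three successive replacements in $x^mx^{2h}$.

1. By (7) and (ii), replace $x^{2h}$ by some $x_u^hZ$, with error at most $6/h$.
2. By (9) and (i), replace $x^mx_u^h$ by $x^m\mu_u^{rh}$, with error at most $1/8$.
3. By (7) and (ii), replace $\mu_u^{rh}$ by some $\mu_{u'}^NZ$, with error at most $6/N$.

Since $2h\le m$, it follows for large $u$ that $x^{2m}$ is within $1/4$ of some $\mu_{u'}^NZ$.

Let $z=x^m(e_{u'}-z_{u'})$. By (7), (9), and Lemma 4, we have $\|z\|\le A_2/u$ for large $u$. Because $x^{Km}e_{u'}=x^{2Jm}z+x^{Km}z_{u'}$, fact (iii) and Lemma 4 give
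$$Cu'\,\|x^{Km}e_{u'}\|\le4^{-J}A_2CK+2A_1C\Big(\frac{u'}N\Big)^{3/2}+2\eta C+\frac{BCu}m+\frac{BC}{u'} .$$
The second term equals $2A_1/K$, so each of the first three terms is at most $1/32$. Each of the last two is at most $1/64$ for large $u$. The sum is at most $1/8$, which proves the claim.

Lemma 3 shows that (9) holds for $(u_0,m_0)$ when $m_0$ is large enough. It therefore holds for $(K^ju_0,K^jm_0)$ for all $j\ge0$. By (7), $\|x^{K^jm_0}e\|=O(K^{-j})$. The lemma follows because $\|x^me\|$ is nonincreasing in $m$. □

For a probability law $w$, write $\mathcal N_w(z)=\sup_{m\ge0}(m+1)\|w^mz\|$.

**Lemma 6** If $\mathcal N_w(w-y)\le H$, where $H\ge1$, then $\mathcal N_w(z)\le120H\,\mathcal N_y(z)$ for every $z$.

*Proof.* For $m\ge1$ and $h=\lfloor m/(8H)\rfloor$, telescoping gives $\|w^m(w^h-y^h)\|\le1/8$. Hence
$$\|w^{3m}z\|\le\|w^{2m+h}z\|\le\tfrac18\|w^mz\|+\|y^hz\|\le\tfrac18\|w^mz\|+8H\mathcal N_y(z)/m .$$
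Since $\|z\|\le\mathcal N_y(z)$, induction gives $m\|w^mz\|\le40H\mathcal N_y(z)$ when $m$ is a power of 3. Monotonicity covers the other values of $m$. □

*Proof of Theorem 1.* **Sufficiency for nondegenerate models.** We prove contiguity for any group counts $a\to\infty$ and $b=O(a)$, with $n=ra+(r-1)b$. For $t\in[0,1]$, define the probability laws $w_t=y+te$ and $\tilde w_t=\tilde y+t\tilde e$. Each term in the binomial expansion of $w_t^m=((1-t)y+tx)^m$ contains $x^{\lceil m/2\rceil}$ or $y^{\lceil m/2\rceil}$. Lemmas 2, 5, and 6 therefore give a constant $H\ge2$ with
$$\mathcal N_{w_t}(e)\le H\quad\text{and}\quad\mathcal N_{w_t}(\tilde e)\le H\qquad(0\le t\le1).$$

Suppose that $P_n(\mathcal E_n)\to0$, and set $f_n(t)=(w_t^a\tilde w_t^b)(\mathcal E_n)$. The $j$th derivative of this polynomial is a sum of at most $(a+b)^j$ terms
$$\big(w_t^{a-i}\,\tilde w_t^{\,b-j+i}\,e^i\,\tilde e^{\,j-i}\big)(\mathcal E_n). \tag{10}$$
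If $1\le j\le a/2$, attach $w_t^{\lfloor a/(2j)\rfloor}$ to each factor $e$ or $\tilde e$. This bounds the absolute value of (10) by $(2Hj/a)^j$. If $j>a/2$, the same estimate follows from the trivial bound $2^j$. Thus there is a constant $H'$ such that
$$\sup_{0\le t\le1}|f_n^{(j)}(t)|\le(H'j)^j\qquad\text{for all }j\ge1\text{ and all large }n. \tag{11}$$

At $t=0$ and for fixed $j$, the same factorization and Lemma 2 show that the measures in (10), multiplied by $a^j$, form a tame family. Hence $f_n^{(j)}(0)\to0$ for every $j\ge0$.

By the Arzelà–Ascoli theorem, every subsequence of $f_n$ has a further subsequence converging in $C^\infty[0,1]$. The limit satisfies (11), so it is real analytic. All of its derivatives vanish at 0, so it is identically zero. Therefore $Q_n(\mathcal E_n)=f_n(1)\to0$.

**Sufficiency in general.** The sets $\Gamma$ for which $\mathbf 1_\Gamma(Y_1)$ is a.s. a function of $X$ form a $\sigma$-field. Their centered indicators are fixed by the compact operator $T$, so this $\sigma$-field is generated, modulo null sets, by a finite partition $\pi=\{\Gamma_1,\ldots,\Gamma_q\}$. Siblings share a cell. The model conditioned on $\Gamma_i$ is nondegenerate and has densities $\mu(\Gamma_i)^{k-1}\ell_k$, so it satisfies (3).

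Condition on the numbers of groups of each size in each cell. With probability tending to 1, cell $i$ receives at least $a_n\mu(\Gamma_i)/2$ groups of size $r$, for every $i$. Along any sequence of such counts, the nondegenerate case applies in each cell. Contiguity is preserved by finite products, so the conditional version of $Q_n$ is contiguous to that of $R_\pi Q_n$. If $R_\pi Q_n(\mathcal E_n)\to0$, its conditional probabilities tend to zero in probability, and hence so do those of $Q_n$. Thus $Q_n$ is contiguous to $R_\pi Q_n$.

The laws $R_\pi Q_n$ and $P_n$ agree conditionally on the vector of output counts in the cells. Under $R_\pi Q_n$, this vector deviates from $(n\mu(\Gamma_i))_i$ by $O(\sqrt n)$ in probability. Its point masses are $O(n^{-(q-1)/2})$, because, given the smaller groups, it is an injective image of a multinomial vector with $a_n$ trials. Under $P_n$, Stirling's formula bounds the point masses below by a positive multiple of $n^{-(q-1)/2}$ on each such $O(\sqrt n)$ window. Hence $R_\pi Q_n$ is contiguous to $P_n$, and so is $Q_n$.

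**Necessity.** For the pair condition we follow the Gaussian reduction of Jiao, Wu, and Xu (2025). If $T_F$ has eigenvalues $t_i\in[0,1]$, the Hellinger affinity of the two limits in (1) is
$$\prod_i\Big(\frac{2\sqrt{1+\kappa t_i}}{2+\kappa t_i}\Big)^{1/2}\le\exp\Big(-c_\kappa\sum_it_i^2\Big) \tag{12}$$
for some $c_\kappa>0$. If $T$ is not Hilbert–Schmidt, the sum is unbounded as $F$ varies, and hence $d(Q_n,P_n)\to1$.

For $3\le k\le r$, let $\mathcal H$ be the event that some $k$ of the $n$ outputs have $\ell_k>t^{k-1}$. Writing $\tau=\tau_k(t)\le t$, we have
$$\mu^{\otimes k}\{\ell_k>t^{k-1}\}\le\tau/t^k,\qquad Q_n(\mathcal H)\ge1-\exp(-a_n\tau/t). \tag{13}$$
If $\tau\to\infty$ along a sequence of values of $t$, take $n=\lceil t\tau^{-1/2}\rceil\to\infty$. Then $Q_n(\mathcal H)\to1$, whereas $P_n(\mathcal H)\le n^k\tau/t^k\le2^k\tau^{1-k/2}\to0$. □

## B PROOF OF THEOREM 2

Choose increasing finite partitions $\pi_j$ that generate the $\sigma$-field of $\mathcal Y$ modulo null sets, and write $R_j=R_{\pi_j}$. Each $R_j$ is a multiplicative contraction of our algebra and fixes $\mu$. It acts on $[f]$ by conditional expectation given the cells. Let $F_j$ be the space of centered $\pi_j$-step functions, and let $\Lambda_j$ be the density of $N(0,I+\kappa T_{F_j})$ relative to $N(0,I)$. Set $L_n^j=d(R_jQ_n)/dP_n$.

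**Lemma 7** For a nondegenerate model and fixed $j$, we have $L_n^j-\Lambda_j(G_n|_{F_j})\to0$ in $P_n$-probability.

*Proof.* The variable $L_n^j$ is the ratio of the probabilities of the observed cell counts. Join two cells if a sibling pair can occupy them with positive probability. Nondegeneracy makes this graph connected. For adjacent cells, a group of size $r$ can lie wholly in the first, or have one member in the second and the rest in the first. Differences of its possible count vectors therefore generate the lattice of integer vectors with sum zero.

We use the lattice local CLT (Bhattacharya and Rao 1976, Section 22): for a sum of $a$ bounded i.i.d. vectors whose support differences generate $\mathbb Z^p$, the point masses differ uniformly by $o(a^{-p/2})$ from the matching normal density. Drop one cell, apply this result to the $a_n$ larger groups, and average over the smaller groups using the ordinary CLT. Apply it also to the $n$ independent draws. Taking the ratio on $O(\sqrt n)$ windows proves the lemma. □

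*Proof of Theorem 2.* **(a) implies (b).** We first show that $\mathcal N_y(x-R_jx)\to0$, using (5). For the term $k=2$, apply Lemma 1 and $L^2$ martingale convergence. For $k\ge3$,
$$(m+1)\|y^m(I-R_j)[\Pi\ell_k]\|\le2(m+1)\|y^m[\Pi\ell_k]\| .$$
By Lemma 2, the right side tends to zero as $m\to\infty$, and it does not depend on $j$. For each fixed $m$, the left side tends to zero as $j\to\infty$ by $L^1$ martingale convergence. The same argument gives $\mathcal N_y(\tilde x-R_j\tilde x)\to0$.

By Lemma 5 and contractivity, both $w=x$ and $w=R_jx$ satisfy the hypothesis of Lemma 6, with $H$ independent of $j$. Pass from $Q_n$ to $R_jQ_n$ one group at a time. Each of the $m_n$ differences contains $x-R_jx$ or $\tilde x-R_j\tilde x$, multiplied by at least $(a_n-1)/2$ copies of one of the laws $x$ and $R_jx$. Since $m_n=O(a_n)$, Lemma 6 gives
$$\lim_{j\to\infty}\limsup_{n\to\infty}\|Q_n-R_jQ_n\|=0. \tag{14}$$

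**(a) implies (c).** Martingale convergence gives $\Lambda_j(G|_{F_j})=E[\Lambda\mid G|_{F_j}]\to\Lambda$ in $L^1$. Together with Lemma 7 and (14), this proves (c) and the stated joint convergence. Since $E[\Lambda]=1$, the $L_n$ are uniformly integrable, which gives the limit of $d(Q_n,P_n)$.

**(b) implies (a).** Choose $\pi$ with $\limsup_nd(Q_n,R_\pi Q_n)\le1/2$. If $F$ is finite dimensional and consists of functions with mean zero on every cell, then $G_n|_F\Rightarrow N(0,I)$ under $R_\pi Q_n$. By (1) and (12), the Hilbert–Schmidt norms of all such $T_F$ are bounded. These functions form a subspace of finite codimension, so $T$ is Hilbert–Schmidt.

Suppose next that $\tau=\tau_k(t)\ge c>0$ along a sequence $t\to\infty$, for some $3\le k\le r$. For fixed $\delta>0$, take $n=\lceil\delta t\tau^{-1/k}\rceil\to\infty$. By (13), $\liminf Q_n(\mathcal H)\ge1-\exp(-c'\delta)$, where $c'>0$ does not depend on $\delta$.

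For any fixed $\pi$, with probability tending to 1, every cell $\Gamma$ contains at most $2n\mu(\Gamma)$ outputs. Conditioning on the counts and taking a union bound gives
$$R_\pi Q_n(\mathcal H)\le(2n)^k\tau/t^k+o(1)=(2\delta)^k+o(1).$$
For small $\delta$, the gap $1-\exp(-c'\delta)-(2\delta)^k$ is positive and independent of $\pi$. This contradicts (b).

**(c) implies (b).** Since $E[\Lambda]=1$, Le Cam's first lemma (van der Vaart 1998, Lemma 6.4) gives contiguity. Theorem 1 then gives (3), so $Q_n\ll P_n$. Thus $L_n^j$ is the conditional expectation of $L_n$ given the cell counts, and the family $\{L_n,L_n^j\}$ is uniformly integrable. Under $P_n$, with $0/0=0$,
$$E\left[\frac{\big(\sqrt{L_n}-\sqrt{L_n^j}\big)^2}{\sqrt{L_n^j}}\right]=2\Big(E\sqrt{L_n^j}-E\sqrt{L_n}\Big).$$
By (c) and Lemma 7, the right side tends to $2\big(E\sqrt{\Lambda_j(G|_{F_j})}-E\sqrt\Lambda\big)$ as $n\to\infty$. This limit tends to zero as $j\to\infty$. Because $E[L_n^j]=1$, it follows that $L_n-L_n^j\to0$ in probability in the same iterated limit. Uniform integrability upgrades this convergence to (14). □

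## REFERENCES

Axelrod, B., S. Garg, V. Sharan, and G. Valiant. 2020. "Sample Amplification: Increasing Dataset Size even when Learning is Impossible". In *Proc. 37th Intl. Conf. Machine Learning (ICML)*. arXiv:1904.12053.

Bai, Z., and T. Hsing. 2005. "The Broken Sample Problem". *Probab. Theory Related Fields* 131:528–552.

Bhattacharya, R. N., and R. Ranga Rao. 1976. *Normal Approximation and Asymptotic Expansions*. New York: Wiley.

Haas, P. J. 2014. "Improving the Efficiency of Stochastic Composite Simulation Models via Result Caching". In *Proceedings of the 2014 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Han, Y., and J. Niles-Weed. 2024. "Approximate Independence of Permutation Mixtures". arXiv:2408.09341.

Harchaoui, Z., L. Liu, and S. Pal. 2024. "Asymptotics of Discrete Schrödinger Bridges via Chaos Decomposition". *Bernoulli* 30 (3).

Hoeffding, W. 1948. "A Class of Statistics with Asymptotically Normal Distribution". *Ann. Math. Statist.* 19 (3): 293–325.

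Jiao, S., Y. Wu, and J. Xu. 2025. "The Broken Sample Problem Revisited: Proof of a Conjecture by Bai-Hsing and High-Dimensional Extensions". arXiv:2503.14619.

Kakutani, S. 1948. "On Equivalence of Infinite Product Measures". *Ann. of Math.* 49 (1): 214–224.

Koroljuk, V. S., and Yu. V. Borovskich. 1994. *Theory of U-Statistics*. Dordrecht: Kluwer.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge: Cambridge University Press.
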